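# The largest inter-sample time for secure state estimation of Lur'e-type systems is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the remote monitoring of power distribution grids, we ask how slowly a continuous-time Lur'e-type system may be sampled when some of its sensors are attacked. We consider saturation nonlinearities, arbitrary known inputs and synchronous nonuniform sampling. Let $T^*$ be the supremum of the bounds on the inter-sample time for which some secure state estimator exists. We prove that the finite values of $T^*$ for plants with rational matrices are exactly the nonnegative reals that can be enumerated from below. Every positive such value occurs for one fixed, large number of states, sensors and attacked sensors, in a plant whose circle-criterion observer LMIs are feasible and which tolerates arbitrarily slow sampling when no sensor is attacked. Consequently, there is a single plant for which it is undecidable whether a given rational inter-sample bound is admissible. Moreover, every terminating procedure for certifying such a bound is conservative by an arbitrarily large factor on some plant. We also give decidable tests that reach $T^*$ from below, and determine $T^*$ for a benchmark distribution network.

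## 1. Introduction

A state estimator is secure if its error bound does not depend on the signals that an attacker injects into the sensors. In a distribution grid, the readings reach the monitoring center in packets, so the designer must also decide how often to sample. This raises a basic question: given the plant and the number of attacked sensors, how long may the inter-sample times be?

Secure estimators for nonlinear plants with continuous measurements are given by Chong et al. (2020) and Kim et al. (2023). Li et al. (2024) treat linear plants with asynchronous samples. Gootzen and Chong (2026), whose setting we adopt, propose a sampled-data multi-observer for Lur'e-type plants, with linear matrix inequalities (LMIs) to certify a bound on the inter-sample time.

Without attacks, such bounds have a long history; see Raff et al. (2008) and Karafyllis and Kravaris (2009). They are sufficient conditions, and much work has gone into making them less conservative. The true limit is known in simple cases, such as the harmonic oscillator used as a benchmark by Karafyllis et al. (2019).

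In this paper, we determine which numbers the true limit can be. The answer implies that no algorithm computes it, or even approximates it within a constant factor.

Secure state reconstruction for linear plants is known to be NP-hard (Mao et al., 2022). Undecidability is known for the stability of saturated discrete-time systems (Blondel et al., 2001) and the observability of hybrid systems (Collins and van Schuppen, 2004). Those constructions use the nonlinearity as a switch. That is not possible here, since the input can give each saturation any incremental slope at any time. The computation must instead be enforced, exactly, by linear measurements taken at irregular instants. The form of our characterization is inspired by the theorem of Hochman and Meyerovitch (2010) on entropies of shifts of finite type. Boche and Mönich (2021) show that the bandwidth of a signal specified by a program can be uncomputable, whereas our data are three rational matrices of fixed size.

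The main contributions are:

- a characterization of the possible largest inter-sample times of rational plants with saturation nonlinearities (Theorem 2 and Corollary 3);
- a proof that this limit cannot be approximated, even at a fixed plant size and when the observer LMIs are feasible;
- a proof that the existence of a secure estimator is undecidable, even with continuous measurements;
- a sequence of decidable tests that certifies every admissible rational inter-sample bound of such a plant (Theorem 1).

## 2. Notation

Let $[k]=\{1,\dots,k\}$. The Euclidean norm and its induced matrix norm are $|\cdot|$, and $\|w\|_{[0,t]}=\sup_{s\in[0,t]}|w(s)|$. The matrix $C_S$ consists of the rows of $C$ indexed by $S$. Signals are measurable and locally bounded. The classes $\mathcal{KL}$ and $\mathcal K_\infty$ are the usual ones.

A real number is *enumerable from below* if some program prints a nonempty set of rationals whose supremum it is. It is *computable* if some program approximates it to any requested accuracy.

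## 3. Problem statement

Consider the plant

$$
\dot x=Ax+B\phi(m),\qquad m=Cx+u+d,\qquad y=m+a+\eta, \tag{1}
$$

with $A,B,C\in\mathbb R^{N_c\times N_c}$. The input $u$ is arbitrary and known to the estimator. The disturbance $d$, the noise $\eta$ and the attack $a$ are unknown. The plant is *rational* if $A,B,C$ have rational entries.

**Assumption 1.** The nonlinearity is the componentwise saturation, $\phi_i(m_i)=\max\{-1,\min\{1,m_i\}\}$.

**Assumption 2.** The attack vanishes outside a fixed unknown set of at most $N_a$ sensors, where $2N_a<N_c$.

**Assumption 3.** The output $y$ is received at times $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le\bar T$.

An *estimator* is any rule that produces $\hat x(t)$ from an initial guess $\hat x_0$, the input on $[0,t]$ and the pairs $(t_k,y(t_k))$ with $t_k\le t$. It is *secure* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

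$$
|x(t)-\hat x(t)|\le\max\{\beta(|x(0)-\hat x_0|,t),\ \gamma(\|(d,\eta)\|_{[0,t]})\} \tag{2}
$$

for all $t\ge0$, all $x(0),\hat x_0,u,d,\eta$, and all attacks and sampling sequences allowed by Assumptions 2 and 3. The bound of Gootzen and Chong (2026) contains an additional sampling-induced term. We omit it, so that (2) requires convergence when $d=\eta=0$.

We call $\bar T>0$ *admissible* if a secure estimator exists. The *largest inter-sample time* is

$$
T^*=\sup\big(\{0\}\cup\{\bar T:\bar T\text{ is admissible}\}\big)\in[0,\infty].
$$

Let $\mathcal S$ be the family of sets of $N_c-2N_a$ sensors. The multi-observer of Chong et al. (2020) is built from circle-criterion observers (Arcak and Kokotović, 2001). Accordingly, we call the plant *LMI-feasible* if, for each $S\in\mathcal S$, there are $P=P^T>0$, a diagonal $U>0$ and a gain $L$ with

$$
\begin{bmatrix}P(A+LC_S)+(A+LC_S)^TP& PB+C^TU\\ B^TP+UC&-2U\end{bmatrix}<0. \tag{3}
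$$

## 4. Secure state estimator design and its limits

We first give an estimator that works for every admissible $\bar T$, and tests that detect admissibility. We then state the main result.

### 4.1 Estimator and admissibility tests

An *explanation* at time $t$ is a solution $x'$ of (1) on $[0,t]$ that reproduces the received samples, with the known input, some $(d',\eta')$ and some attack satisfying Assumption 2. For constants $c_0,\lambda>0$, set

$$
J=e^{-\lambda t}|x'(0)-\hat x_0|+\|(d',\eta')\|_{[0,t]},\qquad
\hat x_i(t)=\inf\,\{x_i'(t)+c_0J\}, \tag{4}
$$

where the infimum is over all explanations. This is a full-information estimator written with the formula of McShane (1934).

The difference of two undisturbed solutions with the same input satisfies

$$
\dot e=(A+B\Delta(t)C)e,\qquad \Delta(t)\text{ diagonal with entries in }[0,1]. \tag{5}
$$

We call a solution of (5), with any measurable $\Delta$, *$\bar T$-hidden* if $C_Se(t_k)=0$ for all $k$, for some $S\in\mathcal S$ and some sequence satisfying Assumption 3.

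Fix an integer $\Lambda\ge\max\{1,|C|,|A|+|B||C|\}$. For positive integers $\Theta,n$, let $\epsilon_n=\Lambda^23^{\Lambda\Theta}/n$. Consider the following constraints on vectors $e_0,\dots,e_{n\Theta}$ and diagonal matrices $\Delta_j$ with entries in $[0,1]$:

$$
\begin{gathered}
|e_0|=1,\qquad |e_j|\ge\tfrac12,\qquad |n(e_{j+1}-e_j)-(A+B\Delta_jC)e_j|\le\epsilon_n,\\
\min_{0\le l\le n\bar T}|C_Se_{j+l}|\le\epsilon_n\quad\text{whenever }j+n\bar T\le n\Theta .
\end{gathered} \tag{6}
$$

The *test* $(\Theta,n)$ is passed if (6) is infeasible for every $S\in\mathcal S$. For rational data each test is decidable (Tarski, 1951).

### 4.2 Convergence analysis

**Theorem 1.** *Consider (1) under Assumptions 1–3. For $\bar T>0$, the following are equivalent:*

*(i) $\bar T$ is admissible;*

*(ii) every $\bar T$-hidden solution of (5) tends to zero;*

*(iii) some test $(\Theta,n)$ is passed;*

*(iv) for some $c_0,\lambda>0$, the estimator (4) always satisfies*

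$$
|x(t)-\hat x(t)|\le c_0\sqrt{N_c}\,\big(e^{-\lambda t}|x(0)-\hat x_0|+\|(d,\eta)\|_{[0,t]}\big).
$$

**Proof.** See Appendix A. The proof combines compactness with the standard indistinguishability argument of Fawzi et al. (2014). ∎

### 4.3 The largest inter-sample time

Running all tests for all rational $\bar T$ gives certified bounds that increase to $T^*$. Our main result shows that this is the only restriction on the value of $T^*$.

**Theorem 2.** *There are integers $N_c,N_a$ and an algorithm with the following property. Given a program that enumerates a number $\theta^*\in[0,1]$ from below, and a rational $T_0\in[0,\theta^*]$, it returns a rational plant (1) of size $N_c$, with saturation nonlinearities, such that:*

*(a) With up to $N_a$ attacked sensors, $\bar T$ is admissible if and only if $\bar T<\theta^*$. Thus $T^*=\theta^*$.*

*(b) With up to $N_a$ attacked sensors, no estimator satisfies (2) even for periodic sampling with any one positive period in $[\theta^*,1]$. If $\theta^*=0$, none does so even with continuous measurements.*

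*(c) With no attacked sensors, every $\bar T>0$ is admissible.*

*(d) If $T_0>0$, the plant is LMI-feasible.*

**Proof.** See Appendix B. ∎

By (b), the threshold of these plants is unchanged if one allows only uniform sampling with period at most one.

**Corollary 3.** *Under Assumptions 1–3, with $N_c,N_a$ from Theorem 2 in statements 2–4:*

1. *A real number is the largest inter-sample time of some rational plant, for some number of attacked sensors, if and only if it is nonnegative and enumerable from below. Every positive such number is attained by an LMI-feasible plant with the $N_c,N_a$ of Theorem 2.*
2. *There is one LMI-feasible rational plant whose $T^*$ is not computable. For this plant, no algorithm decides whether a given rational $\bar T$ is admissible.*
3. *For any rational $\varepsilon_0\in(0,1)$, no algorithm distinguishes LMI-feasible rational plants with $T^*=\varepsilon_0$ from those with $T^*=1$. Every algorithm that returns an admissible rational $\bar T$ for each LMI-feasible rational plant returns $\bar T<\varepsilon_0$ for some such plant with $T^*=1$.*
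4. *No algorithm distinguishes rational plants with $T^*=1$ from rational plants that have no secure estimator even with continuous measurements.*

**Proof.** 1. By Theorem 1, the admissible rationals can be enumerated, which gives necessity. Theorem 2 gives all values in $[0,1]$ that are enumerable from below. Dividing $A$ and $B$ by a positive integer rescales time. It multiplies $T^*$ by that integer and preserves (c) and (d).

2. Let $\theta^*$ be the sum of $4^{-j}$ over all $j\ge1$ such that the $j$th Turing machine halts, and take a rational $T_0\in(0,\theta^*]$. Deciding whether $\bar T<\theta^*$ would let us compute $\theta^*$ by bisection. Its base-four digits are $0$ or $1$, so approximations determine them. This would solve the halting problem.

3. Given a Turing machine, use the program that prints $\varepsilon_0$ and then prints $1$ if the machine halts, with $T_0=\varepsilon_0$. Distinguishing the two cases decides halting. If the machine does not halt, every admissible $\bar T$ is below $\varepsilon_0$. An algorithm that returned $\bar T\ge\varepsilon_0$ in all halting cases would therefore also decide halting.

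4. Use the same program with $\varepsilon_0=T_0=0$. ∎

Finite systems of polynomial inequalities with rational coefficients are decidable. Hence no such system that is generated algorithmically from $(A,B,C,N_a,\bar T)$ can be necessary and sufficient for admissibility. This covers linear and bilinear matrix inequalities of any size, whatever estimator or Lyapunov functional they come from.

**Remark.** The number $N_a$ in Theorem 2 is large because the sensors are scalar. If sensors may be vector-valued, as in Chong et al. (2020), three sensors and one attack suffice. In the terminology of Appendix B.5, two sensors each read all exposed channels, and the third reads the check outputs. Likewise, if only the check outputs are measured and nobody attacks, the largest inter-sample time is $\theta^*$. Uncomputability therefore also holds for ordinary sampled-data observers of Lur'e systems whose nonlinearities have unmeasured arguments. In both cases Appendix A applies with the corresponding family $\mathcal S$.

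## 5. Case study: a power distribution network

Theorem 1 can still settle individual plants. Consider the five-customer benchmark of Gootzen and Chong (2026), for which they use $\bar T=1$ s. Its inverters obey

$$
\dot x_i=-a_{g,i}x_i+a_{g,i}\,\bar q_i\,\phi_i(m_i/14899.4),\qquad a_{g,i}>0,\quad 0<\bar q_i\le3464.1,
$$

which has the form (1) after rescaling $m$. The slopes $\bar q_i/14899.4$ are below $0.24$. With the listed reactances, every absolute row sum of the unscaled matrix $C$ is below $1.5$.

Thus, at any index $i$ where $|e_i|$ is largest, a solution of (5) satisfies

$$
\tfrac{d}{dt}|e_i|\le-a_{g,i}(1-0.24\cdot1.5)|e_i|=-0.64\,a_{g,i}|e_i|.
$$

All solutions of (5) tend to zero, so $T^*=\infty$ for every $N_a\le2$. For this benchmark, any finite sampling limit comes from the chosen observer or its analysis.

## 6. Conclusion

For rational Lur'e-type plants with saturations, the largest inter-sample time compatible with secure estimation can be approached from below, but in general it cannot be computed. This remains true when the circle-criterion LMIs are feasible. Exact sampling criteria must therefore use further structure of the plant.

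The plants constructed here are large, have eigenvalues of $A$ on the imaginary axis, and are not models of distribution feeders. We leave open whether $T^*$ is computable for radial networks, or when only one scalar sensor is attacked.

## Appendix A. Proof of Theorem 1

We use the following compactness fact. Let $\dot e^n=(A+B\Delta^nC)e^n+f^n$ on a bounded interval, with $e^n(0)$ bounded and $f^n\to0$ uniformly. Then a subsequence of $e^n$ converges uniformly to a solution of (5). This follows from Gronwall's inequality, the Arzelà–Ascoli theorem and weak-$*$ compactness of the $\Delta^n$.

Call a solution of (5) on $[0,\Theta]$ a *$\Theta$-witness* if $|e(0)|=1$, $|e|\ge\frac12$ throughout, and, for some $S\in\mathcal S$, $C_Se$ has a zero in every closed subinterval of length $\bar T$. Let (W) be the statement that there is no $\Theta$-witness for some positive integer $\Theta$. Clearly (iv) implies (i).

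**(i) implies (ii).** Let $e$ be hidden, with set $S$ and times $t_k$. Take $\mu>0$ and a time interval starting at $0$ on which all entries of $q=\mu Ce$ lie in $[-1,1]$. Put $p=\Delta q$ and $m_i=\operatorname{sign}(q_i)-p_i$, with $\operatorname{sign}0=0$. Then

$$
\phi(m)=m,\qquad \phi(m+q)=m+p.
$$

Let $\dot x=Ax+Bm$, $x(0)=0$ and $u=m-Cx$. Both $x$ and $x'=x+\mu e$ solve (1) with input $u$ and $d=0$.

Split the complement of $S$ into sets $E_1,E_2$ of size $N_a$. Let the sensors in $E_1$ report $m_i+q_i$ and all others report $m_i$. The samples are explained without noise by $x$ with an attack on $E_1$, and by $x'$ with an attack on $E_2$. With $\hat x_0=0$, the first explanation and (2) give $\hat x=x$. The second then gives

$$
\mu|e(t)|\le\beta(\mu|e(0)|,t). \tag{7}
$$

If $e$ were unbounded, choose times $t$ at which $|e|$ attains its running maximum and $|e(t)|\to\infty$. Take $\mu=1/((1+|C|)|e(t)|)$. The left side of (7) is constant and the right side tends to zero, a contradiction. So $e$ is bounded, one $\mu$ works on $[0,\infty)$, and (7) gives $e\to0$.

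This argument uses only the sampling sequence that hides $e$. If $C_Se\equiv0$, it also applies to continuous measurements.

**(ii) implies (W).** If witnesses exist for all $\Theta$, a diagonal subsequence gives a solution on $[0,\infty)$ with $|e|\ge\frac12$. For some $S$, the closed zero set of $C_Se$ meets every closed interval of length $\bar T$.

Let $t_0$ be the first zero and $t_{k+1}$ the largest zero in $[t_k,t_k+\bar T]$. Shifting this interval slightly to the right and using closedness shows $t_{k+1}>t_k$. By maximality, $t_{k+2}>t_k+\bar T$. Thus $e(t_0+\cdot)$ is hidden and does not tend to zero.

**(W) is equivalent to (iii).** A $\Theta$-witness satisfies $|\dot e|\le\Lambda3^{\Lambda\Theta}$. Hence the values $e_j=e(j/n)$, with $\Delta_j$ the mean of $\Delta$ on $[j/n,(j+1)/n]$, satisfy (6).

Conversely, fix $\Theta$ and suppose that every test $(\Theta,n)$ fails. One set $S$ occurs for infinitely many $n$. The piecewise linear interpolants of the corresponding solutions of (6) are bounded, by the discrete Gronwall inequality. They solve (5) up to an error tending to zero, so a subsequence converges to a $\Theta$-witness.

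**(W) implies (iv).** By compactness there is $\delta>0$ such that no $\Theta$-witness exists even if we add to (5) a term $f$ with $|f|\le\delta$, and replace zeros of $C_Se$ by points where $|C_Se|\le\delta$.

Take two explanations at time $t$, with costs $J',J''$ and state difference $e$. Some $S\in\mathcal S$ avoids both attacked sets. Then $e$ solves (5) with the added term $f=B\Delta(d'-d'')$. Both $|f|$ and the values $|C_Se(t_k)|$ are bounded by

$$
\nu=(|B|+2)\big(\|(d',\eta')\|_{[0,t]}+\|(d'',\eta'')\|_{[0,t]}\big).
$$

By scaling, whenever $s+\Theta\le t$, $e(s)\ne0$ and $|e(s)|\ge\nu/\delta$, the norm of $e$ halves at some time in $(s,s+\Theta]$.

Let $s_0$ be the last time in $[0,t]$ with $|e|\le\nu/\delta$, or $s_0=0$ if there is none. If $s_0<t$, apply the halving repeatedly from $s_0$ until less than $\Theta$ time remains. This takes finitely many steps, since $e$ does not vanish on $[s_0,t]$, and at least $(t-s_0)/\Theta-1$ steps. Gronwall's inequality on the remaining interval gives

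$$
|e(t)|\le e^{\Lambda\Theta}\big(2^{1-t/\Theta}|e(0)|+\nu/\delta+\Theta\nu\big)\le c_0(J'+J''),
$$

with $\lambda=(\ln2)/\Theta$ and a constant $c_0$. The same bound holds if $s_0=t$.

The true trajectory is an explanation, with cost $J$, say. Every term in the infimum (4) is therefore at least $x_i(t)-c_0J$, and the true trajectory contributes $x_i(t)+c_0J$. Hence $|\hat x_i(t)-x_i(t)|\le c_0J$. ∎

## Appendix B. Proof of Theorem 2

We first construct a polyhedral relation, depending on a parameter $\theta$, that has an infinite path exactly when $\theta\ge\theta^*$. We then construct a system (5) in which a nondecaying hidden solution must trace such a path with $\theta\le\bar T$.

### B.1 A relation that detects $\theta^*$

**Lemma 4.** *From a program that enumerates $\theta^*\in[0,1]$ from below, one can compute closed rational polyhedra*

$$
R_1,\dots,R_\rho\subset[0,\infty)\times[0,1]^\kappa\times[0,1]^\kappa
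$$

*with the following property. Call an infinite sequence $\pi_0,\pi_1,\dots$ a $\theta$-path if $(\theta,\pi_n,\pi_{n+1})\in\bigcup_iR_i$ for all $n$. Then a $\theta$-path exists if and only if $\theta\ge\theta^*$. The integers $\rho,\kappa$ and the numbers of defining inequalities do not depend on the program.*

The difficulty is that $\pi_0$ is arbitrary. We adapt Hooper's (1966) idea of recursively restarting a computation, and undo computations as in Bennett (1973).

**Proof.** We use flowcharts with finitely many nodes and with registers in $[0,1]$. Each edge has a rational affine update and a guard made of non-strict rational linear inequalities in $\theta\ge0$ and the registers. A run *blocks* if no edge is enabled or an update would leave $[0,1]$. If the node is coded as one more coordinate, each edge is a polyhedron. The $\theta$-paths are then the infinite runs, from any node and any register contents.

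A register $\sigma$ stores a stack over $\{0,\dots,b-1\}$ by a Cantor coding, as in Siegelmann and Sontag (1995). Pushing $j$ is the update $\sigma\leftarrow(\sigma+2j)/(2b-1)$. The top symbol is $j$ if $2j\le(2b-1)\sigma\le2j+1$, and popping is the inverse update. Reading a value outside these disjoint intervals blocks the run. The *pile* of a binary stack is the number, possibly infinite, of consecutive $1$s at its top.

*Step 1: a flowchart $\mathcal P$ with a start node.* Let $\iota$ be the index of the given program. There is a fixed counter machine (Minsky, 1967) that, on input $\iota$, runs forever and lists all pairs of integers $j\ge0$, $l\ge1$ with $(j+1)2^{-l}<\theta^*$.

Store its counters as piles. The flowchart $\mathcal P$ first pushes $0$ on each counter stack. It then loads $\iota$ by the single update $\sigma\leftarrow1-3^{-\iota}(1-\sigma)$ and runs the machine. It never reads below the initial $0$s.

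For each listed pair, $\mathcal P$ applies $\chi\leftarrow(\chi+b')/2$ to a further register $\chi$, once for each of the $l$ binary digits $b'$ of $j$, least significant first. Now $j2^{-l}\le\chi\le(j+1)2^{-l}$. It then requires $\chi\le\theta$.

All updates of $\mathcal P$ are invertible. Whatever the initial register contents, a run from the start node behaves as follows.

- If $\theta\ge\theta^*$, it never blocks.
- If $0\le\theta<\theta^*$, some listed pair has $j2^{-l}>\theta$. The run therefore cannot complete $\tau$ steps, for some $\tau$ independent of the register contents.

*Step 2: removing the start node.* Add binary stacks $H_0,H_1$ and a stack $W$ for edges of $\mathcal P$ and return addresses. Our flowchart implements the following procedure $F(p)$, where $p\in\{0,1\}$ and $\bar p=1-p$.

1. Push $0$ on $H_p$, and set the node of $\mathcal P$ to its start node.
2. While the top of $H_{\bar p}$ is $1$: call $F(\bar p)$; move a $1$ from $H_{\bar p}$ to $H_p$; execute one edge of $\mathcal P$ and push its name on $W$.
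3. While the top of $H_p$ is $1$: pop an edge from $W$ and invert its update; move a $1$ from $H_p$ to $H_{\bar p}$; call $F(\bar p)$; require that the top of $H_{\bar p}$ is $1$.
4. Pop $0$ from $H_p$ and return.

A call pushes on $W$ the calling line and the current node of $\mathcal P$. A return pops and restores these, and flips $p$. Any impossible operation blocks the run. The size of this flowchart does not depend on $\iota$.

The *budget* of a call $F(p)$ is the pile of $H_{\bar p}$ on entry. A call with finite budget $n$ makes nested calls with budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3. By induction on $n$, it either blocks or returns with all registers restored. In the latter case it has executed, and then undone, $n$ steps of $\mathcal P$ from the start node. A call with infinite budget makes only nested calls with finite budgets, and keeps executing steps of $\mathcal P$ unless it blocks.

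*Step 3: the case $\theta\ge\theta^*$.* Start $F(0)$ with $H_1$ holding $111\ldots$ and all other registers zero. The same induction shows that nothing blocks, so the run is infinite.

*Step 4: the case $0\le\theta<\theta^*$.* Suppose that some run is infinite. By Steps 1 and 2, every call made during the run has budget less than $\tau$, and returns with the registers restored.

Call an instance of $F$ *old* if it is active at the beginning of the run, or is resumed when an old instance returns. In an old instance $F(p)$, the budget of each nested call is the current pile of $H_p$. That pile increases with each pass of line 2 and decreases with each pass of line 3. Since budgets are less than $\tau$, both loops end. So every old instance returns, and infinitely many are resumed.

Let the $j$th resumed old instance be $F(p)$, and let $n_j$ be the pile of $H_p$ when it resumes. Its next operation requires the pile of $H_{\bar p}$ to be at least $1$. By the time it returns, both piles have been merged on $H_{\bar p}$. Hence $n_{j+1}\ge n_j+1$.

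If $n_j\ge1$, the first complete pass of line 3 in this instance makes a call with budget at least $n_j-1$. Thus $n_j\le\tau$ for all $j$, a contradiction. ∎

### B.2 The error system

For real $q$, let $I(q)$ be the closed interval between $0$ and $q$, and let $\langle q\rangle=I(q)+I(-q)=[-|q|,|q|]$. A term $I(q)$, with $q$ linear in the state, is one channel $\Delta_i(t)C_ie$ of (5).

Put $\varepsilon=1/(10\rho^2)$ and $\omega=\varepsilon/2$. The *reference variables* satisfy

$$
\dot h=0,\qquad\dot\theta=0,\qquad\dot c=-\omega s,\qquad\dot s=\omega c .
$$

The *free variables* are $v=(\alpha,\alpha',w_1,\dots,w_{\rho-1})$, with $\alpha,\alpha'\in\mathbb R^\kappa$. They satisfy

$$
\dot v_j\in\varepsilon(-v_j+\langle2h\rangle).
$$

Write $w_\rho=h-\sum_{i<\rho}w_i$. The registers $\alpha,\alpha'$ will be updated alternately under the clock $(c,s)$, as in Branicky (1995). The weights $w_i$ will select a polyhedron.

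Each remaining variable comes with a linear *check output*:

| Variable | Dynamics | Check output |
|---|---|---|
| $z$ | $\dot z\in\langle h\rangle$ | $z$ |
| $g$ | $\dot g\in\langle4z\rangle-\theta$ | $g$ |
| $\tilde\xi$, for each $\xi\in\{h,\theta,c,s\}$ | $\dot{\tilde\xi}\in-\tilde\xi+\langle\zeta\rangle$ | $\tilde\xi-\xi$ |
| $r$, for each rule $(\mu,G,\mathcal L)$ | $\dot r\in-\mu r+I(-Kh)+\sum_{\ell\in\mathcal L}I(K\ell)$ | $r-G$ |

Here $\zeta=22z/T_0$ if $T_0>0$, and $\zeta=2h$ if $T_0=0$. A *rule* consists of $\mu\in\{0,1\}$, a linear form $G$ and a set $\mathcal L$ of linear forms. There are two kinds.

*Holding rules.* For each $j\in[\kappa]$ and both signs, include

$$
(0,\pm\alpha_j,\{-s\}),\quad(0,\pm\alpha_j,\{c\}),\quad(0,\pm\alpha'_j,\{s\}),\quad(0,\pm\alpha'_j,\{-c\}).
$$

*Transition rules.* Write each defining inequality of $R_i$ as $G(1,\theta,\pi,\pi')\le0$, with $G$ linear. For each one, include

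$$
\big(1,\ G(h,\theta,\alpha,\alpha'),\ \{c,\,s,\,h-2\rho w_i\}\big),\qquad
\big(1,\ G(h,\theta,\alpha',\alpha),\ \{-c,\,-s,\,h-2\rho w_i\}\big).
$$

Let $K$ be four times the largest sum of absolute coefficients of a form $G$ in any rule.

### B.3 Sampling faster than $\theta^*$

**Lemma 5.** *If all check outputs vanish along a sampling sequence with inter-sample times at most $\bar T<\theta^*$, then the solution tends to zero.*

**Proof.** Suppose that $h\ne0$. Real multiples of solutions are solutions, so we may take $h=1$.

On a sampling interval of length $T$, $z$ vanishes at both ends and $|\dot z|\le1$. Hence $\int4|z|\le T^2$. Since $g$ also vanishes at both ends, $0\le T^2-\theta T$. Therefore

$$
\theta\le\bar T<\theta^*. \tag{8}
$$

We now extract a $\theta$-path. If all forms in $\mathcal L$ are nonpositive throughout $[t_k,t_{k+1}]$, then $\dot r\le-\mu r$ there. Since $r=G$ at the endpoints,

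$$
G(t_{k+1})\le e^{-\mu(t_{k+1}-t_k)}G(t_k). \tag{9}
$$

Write $(c,s)=\varrho(\cos\psi,\sin\psi)$, with $\varrho\ge0$ and $\psi=\omega t+\psi_0$. A quarter turn lasts more than two time units, and $\bar T<1$. So each quarter turn contains a whole sampling interval.

Measure $\psi$ from $2\pi n$. By (9) and the holding rules, $\alpha$ is the same at all samples with $\psi\in[0,\pi]$, and at all samples with $\psi\in[\pi/2,3\pi/2]$. These ranges share a sample. Thus $\alpha$ has one sampled value $\alpha_{(n)}$ on $[0,3\pi/2]$. Similarly, $\alpha'$ has one sampled value $\alpha'_{(n)}$ on $[\pi,5\pi/2]$.

For large $t$ we have $|v_j|\le3$, so $|\dot v_j|\le5\varepsilon$ and $|\dot w_i|\le5\rho\varepsilon=1/(2\rho)$ for all $i\in[\rho]$. At the start of a sampling interval some $w_i$ is at least $1/\rho$. For that $i$, $h-2\rho w_i\le0$ throughout the interval.

For large $n$, apply this to a sampling interval with $\psi\in[\pi,3\pi/2]$, where $c,s\le0$. Each form $G$ of $R_i$ has the same value at both endpoints, so (9) with $\mu=1$ forces $G\le0$. Hence $(\theta,\alpha_{(n)},\alpha'_{(n)})\in R_i$. The same argument on $[2\pi,5\pi/2]$ places $(\theta,\alpha'_{(n)},\alpha_{(n+1)})$ in some $R_{i'}$. We have found a $\theta$-path, contradicting (8) and Lemma 4.

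Therefore $h=0$. Then $z\equiv0$, $v\to0$ and every $\tilde\xi\to0$. Since $\xi=\tilde\xi$ at the samples, and $\theta$ and $c^2+s^2$ are constant, we get $\theta=c=s=0$. Hence $g\equiv0$. Finally, each rule variable satisfies $\dot r+\mu r\to0$ and $r(t_k)\to0$, so $r\to0$. ∎

### B.4 Sampling no faster than $\theta^*$

**Lemma 6.** *For each positive $T\in[\theta^*,1]$, there is a solution with $h\equiv1$ whose check outputs vanish at all multiples of $T$. If $\theta^*=0$, there is one whose check outputs vanish identically.*

**Proof.** Take $h=1$, $\theta=T$ and $(c,s)=(\cos\psi,\sin\psi)$ with $\psi=\omega t$. Let $z(t)$ be the distance from $t$ to $T\mathbb Z$, and let $\dot g=4z-T$ with $g(0)=0$. Both $z$ and $g$ vanish at the samples.

Each reference variable satisfies $|\dot\xi+\xi|\le2$. If $T_0=0$, take $\tilde\xi=\xi$. If $T_0>0$, start from $\tilde\xi(0)=\xi(0)$. To restore equality at the next sample $t_{k+1}$, the forcing $p\in\langle\zeta\rangle$ must satisfy

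$$
\int_{t_k}^{t_{k+1}}e^{t-t_{k+1}}p\,dt=\int_{t_k}^{t_{k+1}}e^{t-t_{k+1}}(\dot\xi+\xi)\,dt .
$$

The right side has modulus at most $2T$. The left side can take any value of modulus at most $22T^2/(4eT_0)$. This exceeds $2T$, because $T\ge T_0$ and $22>8e$.

By Lemma 4 there is a $\theta$-path $\pi_0,\pi_1,\dots$. Let $w^{(n)}$ be the $i$th unit vector, for some $i$ with $(\theta,\pi_n,\pi_{n+1})\in R_i$. Start with $\alpha'=\pi_0$, $\alpha=\pi_1$ and $w=w^{(0)}$. In turn $n=0,1,\dots$ of the clock:

- while $\psi\in[2\pi/3,5\pi/6]$, move $\alpha'$ linearly to $\pi_{2n+2}$ and $w$ to $w^{(2n+1)}$;
- while $\psi\in[5\pi/3,11\pi/6]$, move $\alpha$ linearly to $\pi_{2n+3}$ and $w$ to $w^{(2n+2)}$;
- at all other times, keep $v$ constant.

Each move lasts $\pi/(6\omega)>1/\varepsilon$. Thus $v_j\in[0,1]$ and $|\dot v_j|\le\varepsilon$, which the dynamics of $v$ allow.

Set $r=G$ for every rule. We have $|\dot G+\mu G|\le K/2$, and

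$$
I(-K)+\sum_{\ell\in\mathcal L}I(K\ell)\supset\Big[-K,\ K\sum_{\ell\in\mathcal L}\max\{\ell,0\}\Big].
$$

It therefore suffices that, at almost every time, either $\dot G+\mu G\le0$ or some $\ell\in\mathcal L$ is at least $\frac12$.

For the holding rules, $\alpha$ moves only when $c,-s\ge\frac12$, and $\alpha'$ moves only when $s,-c\ge\frac12$.

For the first transition rule, suppose that $c,s<\frac12$. Then $\psi\in(5\pi/6,5\pi/3)$, so $(\alpha,\alpha')=(\pi_{2n+1},\pi_{2n+2})$ and $w=w^{(2n+1)}$ are constant. If $w_i=1$, then $G\le0$ and $\dot G=0$. Otherwise $h-2\rho w_i=1$. The second transition rule is the same after a half turn.

If $\theta^*=0$, then $T_0=0$. Use the same construction with $\theta=0$ and $z=g=0$. ∎

### B.5 The plant

Take the variables of B.2 as state coordinates, and let $A$ be the linear part of their dynamics. Introduce the following sensors.

1. For each term $I(q)$, one sensor whose row of $C$ is $q$. Its column of $B$ places that term in the dynamics.
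2. One sensor for each state coordinate, repeating one if needed so that the total in groups 1 and 2 is even. Call this total $2N_a$, and call these sensors *exposed*.
3. For each check output, $2N_a+1$ sensors that read it.

The columns of $B$ for groups 2 and 3 are zero. Let $N_c$ be the total number of sensors. Add uncoupled, unmeasured states $\dot o=-o$ to make the matrices square. The matrices are rational and computable from the data, and $N_c,N_a$ are absolute constants. System (5) is exactly the system of B.2 together with $\dot o=-o$.

**Proof of (a) and (b).** Every $S\in\mathcal S$ contains a copy of each check output. By Lemma 5 and Theorem 1, every positive $\bar T<\theta^*$ is admissible.

Group 3 is itself a member of $\mathcal S$. Lemma 6 and the argument for "(i) implies (ii)" in Appendix A therefore give (b). In particular, no $\bar T\ge\theta^*$ is admissible, since it permits the period $\min\{\bar T,1\}$.

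**Proof of (c).** Without attacks, $\mathcal S=\{[N_c]\}$. By group 2, all variables of B.2 in a hidden solution vanish at $t_0=0$, and hence at all times. The states $o$ decay, so Theorem 1 applies.

**Proof of (d).** Let $T_0>0$, and let $Y$ be the vector of check outputs. Then $(\tilde\xi,o,v,Y)$ is a linear coordinate system. For $\delta_1,\delta_2>0$, define $P$ by

$$
e^TPe=|\tilde\xi|^2+|o|^2+\delta_1|v|^2+|Y|^2 .
$$

Let $U$ have entries $1$ on the channels driving $\tilde\xi$, $\delta_1\varepsilon$ on those driving $v$, and $\delta_2$ on the rest. Consider

$$
Q(e,p)=2e^TP(Ae+Bp)+2p^TU(Ce-p)
$$

on the subspace $Y=0$, where $z=0$ and $h=\tilde h$. Write $p_\pm$ for the two channels driving a given variable. There $Q=Q_1+\delta_1Q_2+\delta_2Q_3$, with

$$
\begin{aligned}
Q_1&=-2|o|^2-\sum_\xi\big((\tilde\xi-p_+)^2+(\tilde\xi-p_-)^2+p_+^2+p_-^2\big),\\
Q_2&=-\varepsilon\sum_j\big((v_j-p_+)^2+(v_j-p_-)^2+p_+^2+p_-^2-4\tilde h(p_+-p_-)\big),\\
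Q_3&=2\sum_{\text{remaining }i}p_i(C_ie-p_i).
\end{aligned}
$$

The form $Q_1$ is negative definite in its variables. Each of $Q_2,Q_3$ is negative definite in its new variables when the earlier ones vanish. By Schur complements, $Q$ is negative definite on $Y=0$ if first $\delta_1$ and then $\delta_2$ are small enough.

For $S\in\mathcal S$, $C_Se=0$ implies $Y=0$. By Finsler's lemma, $Q-2\gamma_0|C_Se|^2$ is negative definite for large $\gamma_0$. This is (3) with $L=-\gamma_0P^{-1}C_S^T$. ∎
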